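# How Many Sensing Rings Does Source Localization Need? Tight Bounds and a Distributed Selection Algorithm

Claude

*Autonomous unpublished manuscript*

***Abstract*—In planar source localization from received signal strength, each sensor confines the source to a ring. We ask how many rings must be kept if the trust parameters, which set their thickness, may be raised by a factor $1+\varepsilon$. We assume a power-loss factor between 2 and 5, and that the sensor with the smallest inner disk reads at least twice its noise allowance. If the raised rings have no common point, then $O(\varepsilon^{-1/2})$ of the original rings already have none. In general, some $O(\sqrt{\varepsilon^{-1}\log(1/\varepsilon)})$ rings have an intersection contained in every raised ring. Both bounds are independent of the network size, and both are tight in the worst case, including the logarithm. A distributed algorithm with one ring per message attains the second bound over jointly connected switching graphs, provided that the sensors know a bound on the flooding time.**

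***Index Terms*—Source localization, ring intersection, sensor selection, Helly-type theorems, coresets, distributed algorithms.**

## I. Introduction

A sensor that measures a signal of known power learns its distance to the source up to noise, and so confines the source to a ring. Zhang, Lou, Hong and Xie [1] built a localization method on this picture. A trust parameter sets the thickness of each ring, and the network is called consistent or inconsistent according to whether its rings have a common point. Because the intersection is not convex, [1] replaces it by convex problems and applies distributed projections to them. Other methods also pass to convex sets. Disks are used in [2], while [3], [4] enclose the intersection in a convex set derived from differences of measurements and study anchor selection on that basis. A point obtained in these ways need not lie in the rings, and the separate components of the intersection are lost.

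When sensing areas are convex, few sensors matter. By Helly's theorem, three of them expose any inconsistency in the plane, and bounds of this kind underlie constraints consensus [5]. A constant number of convex sensing areas also determine the area of the intersection within a factor of two [6]. Circles have a finite Helly number too [7], but rings have none. The trust parameter, however, is a design choice, and little is lost if an allowance of $3\sigma$ becomes $3.03\sigma$. This suggests our question: *how many rings matter if the trust parameters may be raised by a factor $1+\varepsilon$?*

We answer it up to constant factors, assuming that one designated sensor detects the source clearly (Assumption 2). The two cases of [1] turn out to have different answers.

- An inconsistency that survives the raise is exposed by $\Theta(\varepsilon^{-1/2})$ sensors in the worst case (Theorem 4.1).
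- Describing the intersection of a consistent network takes $\Theta\big(\sqrt{\varepsilon^{-1}\log\min\{\Gamma,1/\varepsilon\}}\big)$ sensors in the worst case, where $\Gamma\ge2$ bounds the ratio of ring widths. A distributed algorithm finds such sensors without knowing which case holds (Theorem 4.3).

The closest earlier results come from geometric approximation. Dudley's theorem [8], refined in [9], approximates a convex body in $\mathbb R^d$ with $O(\varepsilon^{-(d-1)/2})$ halfspaces. Coreset methods treat annuli by lifting $x$ to $(x,\|x\|^2)$ [10], [11]. Rings then become slabs in $\mathbb R^3$, where the general bound is of order $1/\varepsilon$. We know of no better previous bound for rings of arbitrary radii and widths. Ours are roughly its square root, and the logarithm has no counterpart in Dudley's theorem. The exponent $1/2$ appears, up to logarithms, for coverings by unit disks in [12]. The error there is uncovered area, which gives no control relative to the width of a thin ring. Helly-type theorems with enlargement are known for convex sets [13] and for line transversals [14].

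Section II states the problem, and Section III gives the algorithm and its supporting lemmas. Section IV contains the main results. Section V constructs the networks showing that they are tight, and Section VI concludes.

## II. Problem Formulation

### A. Network Model

The sensors $\mathcal V=\{1,\dots,n\}$ communicate over time-varying directed graphs. They have distinct labels, and they compute with and transmit real numbers. The following assumption is needed only for the distributed implementation.

*Assumption 1 (Connectivity):* The union of the graphs over any $T$ consecutive time steps is strongly connected, and the sensors know a common bound $\bar T\ge(n-1)T$.

Our only communication primitive is an *election*. Each sensor either abstains or proposes a key, together with its label and the description of its ring. For $\bar T$ steps, every sensor forwards the proposal with the smallest key it has seen, breaking ties by label. The winning proposal reaches a new sensor in every $T$ steps until all have it. Hence everyone learns the winner, or learns that all abstained.

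### B. Sensing Rings

We use the model of [1]. Sensor $i$ has position $s_i\in\mathbb R^2$, gain $g_i>0$, noise level $\sigma_i>0$, reading $y_i>0$ and trust parameter $0<\xi_i\le y_i/\sigma_i$. The source power $P$ and the power-loss factor $\nu\in[2,5]$ are known. Put
$$D_i=(g_iP/y_i)^{1/\nu},\qquad \theta_i=\xi_i\sigma_i/y_i\in(0,1].$$
The normalized residual at $x$ is
$$E_i(x)=\frac{g_iP\|x-s_i\|^{-\nu}-y_i}{\xi_i\sigma_i}=\frac{(D_i/\|x-s_i\|)^\nu-1}{\theta_i}.$$
Multiplying the trust parameter by $\lambda$ gives the ring
$$R_i(\lambda)=\{x\ne s_i:|E_i(x)|<\lambda\}.$$
Its inner radius is $D_i(1+\lambda\theta_i)^{-1/\nu}$. Its outer radius is $D_i(1-\lambda\theta_i)^{-1/\nu}$, read as infinite if $\lambda\theta_i\ge1$.

The ring of [1] is $R_i=R_i(1)$. We denote its radii by $r_i^-<r_i^+$ and call $\omega_i=\theta_ir_i^-$ its *width*. If $\theta_i\le1/2$, then $r_i^+/r_i^-\le(1+4\theta_i)^{1/2}$, so
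$$r_i^+-r_i^-\le2\omega_i.\tag{1}$$

*Assumption 2 (Detection):* Some sensor with the smallest inner radius has $\theta_i\le1/2$.

*Remark 2.1:* For identical sensors and the rule $\xi_i=\min\{3,y_i/\sigma\}$ of [1], Assumption 2 says that the largest reading is at least $6\sigma$. Some such condition is necessary. If all $\theta_i=1$, the rings are exteriors of disks, and none can be discarded when these disks are far apart.

We call the sensor in Assumption 2 sensor 1 and choose the unit of length so that $r_1^-=1$. Then all radii are at least 1, and $r_1^+\le2$. Throughout,
$$0<\varepsilon\le\tfrac12,\qquad \varepsilon_0=\varepsilon/20,\qquad h=1/400,\qquad K=3\cdot10^4.$$
All constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute. No probabilistic assumption is made on the readings.

By a *circle* we mean a finite boundary circle of some $R_i$. A circle $a$ of sensor $i$ has center $c_a=s_i$, radius $r_a\ge1$ and capped width $\delta_a=\min\{\omega_i,h\}$. Let $d_a(x)=\pm(\|x-c_a\|-r_a)$, with the sign chosen to make $d_a$ negative on $R_i$. We say that $a$ *rejects* $x$ if $d_a(x)\ge0$, and *strongly rejects* $x$ if $d_a(x)\ge\varepsilon_0\delta_a$.

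*Lemma 2.2:* If $x\notin R_i(1+\varepsilon)$, then a circle of sensor $i$ strongly rejects $x$.

*Proof:* Passing from $\lambda=1$ to $1+\varepsilon$ multiplies the inner radius by at most $(1+\varepsilon\theta_i/2)^{-1/5}\le1-\varepsilon\theta_i/20$. If the outer radius stays finite, it is multiplied by at least $(1-\varepsilon\theta_i)^{-1/5}\ge1+\varepsilon\theta_i/5$. Each radius therefore moves by at least $\varepsilon_0\omega_i$. ■

### C. Formulation

For $I\subseteq\mathcal V$, write $R_I(\lambda)=\bigcap_{i\in I}R_i(\lambda)$ and $R_I=R_I(1)$. The network is *consistent* if $R_{\mathcal V}\ne\emptyset$.

*Definition 2.3:* A set $I\subseteq\mathcal V$ is a *certificate* if $R_I=\emptyset$. It is *$\varepsilon$-representative* if
$$R_{\mathcal V}\subseteq R_I\subseteq R_{\mathcal V}(1+\varepsilon).\tag{2}$$

The first inclusion always holds. Thus a representative set retains every location that explains the data, and each location it retains explains all $n$ readings within the raised allowances. We seek the worst-case sizes of the smallest certificates and representative sets.

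## III. Distributed Algorithm and Preliminaries

### A. Local Coordinates

Cover the disk of radius 2 about $s_1$, which contains $R_1$, by a fixed pattern of $O(1)$ closed disks of radius $h/2$, called *cells*. Fix a cell $Z$, and let $Z'$ be the concentric closed disk of radius $h$. A circle is *active* if it meets $Z'$. An inactive circle rejects either all of $Z'$ or none of it.

Suppose that active circles exist, and let $o$ be one with the smallest $\delta_o$. For active $a$, let $p_a$ be its point nearest to the center of $Z$, and let $\mathbf n_a=\nabla d_a(p_a)$. Choose orthonormal coordinates $(u,v)$ with origin at that center and $\mathbf n_o=(0,1)$.

Call $a$ *flat* if $|\mathbf n_{a,2}|\ge|\mathbf n_{a,1}|$, and *steep* otherwise. Let $\tau_a$ be the sign of $\mathbf n_{a,2}$ in the first case and of $\mathbf n_{a,1}$ in the second. The branch of $a$ through $p_a$ is a graph $v=\phi_a(u)$ if $a$ is flat, and $u=\chi_a(v)$ if it is steep. Define the *offset*
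$$e_a(u,v)=\begin{cases}\tau_a(v-\phi_a(u)),&a\text{ flat},\\ \tau_a(u-\chi_a(v)),&a\text{ steep}.\end{cases}$$

*Lemma 3.1:* For flat $a$, the function $\phi_a$ is defined on $[-2h,2h]$, with $|\phi_a'|\le2$ and $1/r_a\le|\phi_a''|\le4/r_a$. The same holds for $\chi_a$ when $a$ is steep. On $Q=[-2h,2h]^2$, the functions $e_a$ and $d_a$ have the same sign, and $|d_a|\le|e_a|\le2|d_a|$. Moreover, $|\phi_o'|\le0.02$.

*Proof:* Let $a$ be flat; the steep case is symmetric. Each coordinate of $x=(u,v)\in Q$ is within $0.01r_a$ of that of $p_a$. Hence
$$|u-c_{a,1}|\le0.72r_a,\qquad |v-c_{a,2}|\ge0.69r_a,\qquad |\phi_a(u)-c_{a,2}|\ge0.69r_a,\tag{3}$$
and the last two differences have the same sign. The derivative bounds follow from $|\phi_a'|=|u-c_{a,1}|/|\phi_a-c_{a,2}|$ and $|\phi_a''|=r_a^2/|\phi_a-c_{a,2}|^3$. For $a=o$ we have $|u-c_{o,1}|\le0.01r_o$, which gives the last claim. The identity
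$$\|x-c_a\|^2-r_a^2=(v-\phi_a(u))\,(v+\phi_a(u)-2c_{a,2})\tag{4}$$
and the bound $\|x-c_a\|+r_a\le2.02r_a$ give the sign claim and $|e_a|\le2|d_a|$. Finally, $|d_a|\le|e_a|$ because $|d_a|$ is the distance to the circle. ■

For $|u|\le h$, the point $\gamma(u)=(u,\phi_o(u))$ lies in $Q$. We set
$$z=v-\phi_o(u),\qquad \psi_a=\phi_a-\phi_o,\qquad q_a(u)=\frac{\|\gamma(u)-c_a\|^2-r_a^2}{r_a\delta_a},$$
where $\psi_a$ is defined for flat circles and $q_a$ for all active circles. On the circle $o$, the function $\|x\|^2$ agrees with an affine function of $x$. Thus every $q_a$ lies in $\mathcal F=\operatorname{span}\{1,u,\phi_o\}$. We give $\mathcal F$ the Euclidean norm of the coefficients.

### B. Algorithm

The main subroutine is a *sweep*. Its input is a finite family of continuous functions $f_a$ on $[0,1]$, weights $w_a\ge1$, and a tolerance $\eta>0$. An empty family is skipped. Starting from $t_1=0$, step $k$ does the following.

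- Select an index $a_k$ that minimizes $f_a(t_k)$.
- Let $t_{k+1}$ be the smallest $t\in(t_k,1]$ at which $f_{a_k}(t)-f_b(t)\ge\eta(w_{a_k}+w_b)$ for some $b$. Stop if there is no such $t$.

The distributed ring selection algorithm (DRSA) builds a set $I$. Selecting a circle means adding its sensor to $I$. Steps 2–4 are run for each cell.

**Step 1.** Elect sensor 1, using the key $(r_i^-,\theta_i)$ in lexicographic order, and put it in $I$.

**Step 2.** If an inactive circle rejects all of $Z'$, select one such circle, call the cell *excluded*, and go to the next cell. Also go to the next cell if no circle is active. Otherwise, elect and select $o$.

**Step 3.** Select up to three *pivots*. Each is an active circle whose $q_a$ is farthest from the span of the earlier pivots' functions, and we stop when this distance is zero. Form the components of
$$U=\{u\in[-h,h]:|q_a(u)|\le18\text{ for every pivot }a\}.$$
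Enlarge each component shorter than $\delta_o$ to a closed subinterval of $[-h,h]$ of length $\delta_o$.

**Step 4.** For each resulting interval $J=[u_0,u_0+\ell]$, let
$$B=\{(u,v)\in Z':u\in J,\ |z|\le4\ell\},$$
and skip $J$ if $B$ is empty. Let $J'=[v_0,v_0+\ell']$ be the smallest interval containing the $v$-coordinates of $B$. Note that $\ell'\le\min\{9\ell,2h\}$. For each sign $\tau$, sweep the steep circles having $\tau_a=\tau$, with
$$f_a(t)=\frac{\tau\chi_a(v_0+\ell't)}{18\ell},\qquad w_a=1,\qquad \eta=\frac{\varepsilon_0}{36K}.\tag{5}$$
Then sweep the flat circles having $\tau_a=\tau$, with
$$f_a(t)=\frac{w_a}{K}\Big(\frac{\tau\psi_a(u_0+\ell t)}{\delta_a}+\frac{\varepsilon_0}2\Big),\qquad w_a=\min\Big\{\frac{\delta_a}{\delta_o},\frac{16}{\varepsilon_0}\Big\},\qquad \eta=\frac{\varepsilon_0}{4K}.\tag{6}$$

Every choice minimizes a key that a sensor can compute from its own ring and the earlier winners. Steps 1–3 therefore take $O(1)$ elections in total, and each step of a sweep takes two.

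### C. Preliminary Results

The first lemma shows that four rings confine the source to a few curved strips, on which every circle varies only on the scale of its own width. The pivots play the role of the affine normalization used for coresets [10].

*Lemma 3.2:* Step 3 produces at most 12 intervals. If $x=(u,v)\in Z$ lies in the rings of $o$ and of the pivots, then $u$ belongs to one of these intervals and $|z|\le4\delta_o$. Each interval $J$ has length $\ell\ge\delta_o$, and

(i) for flat $a$, $|\psi_a'|\le K\delta_a/\ell$ and $|\psi_a''|\le K\delta_a/\ell^2$ on $J$;

(ii) for steep $a$, $\delta_a\ge\ell/K$.

*Proof:* A nonconstant member of $\mathcal F$ is affine, strictly convex or strictly concave, so it takes each value at most twice. Unless $U=[-h,h]$, every component of $U$ contains a point where a nonconstant pivot function equals $\pm18$. There are at most 12 such points.

If $x\in Z$ lies in the ring of an active circle $a$, then $|d_a(x)|\le2\delta_a$. When $\delta_a=h$, this holds because $\|x-p_a\|\le2h$. Otherwise the sensor $i$ of $a$ has $\theta_i\le\omega_i<h$, and (1) applies. For $x$ as in the statement, Lemma 3.1 now gives $|z|\le4\delta_o$. Since $d_a$ is 1-Lipschitz, $|d_a(\gamma(u))|\le6\delta_a$ for every pivot $a$. Factoring the numerator of $q_a$ gives
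$$|d_a(\gamma)|/\delta_a\le|q_a|\le3|d_a(\gamma)|/\delta_a,\tag{7}$$
so $u\in U$.

Apply Gram–Schmidt, without normalizing, to the pivot functions. By the greedy rule, every $q_a$ has coefficients of modulus at most 1 in the resulting orthogonal basis. Back substitution expresses $q_a$ through the pivot functions with coefficients of modulus at most 4, 2 and 1. Hence $|q_a|\le126$ on $U$ for every active $a$. As $\gamma$ is 2-Lipschitz and $\delta_o\le\delta_a$, (7) gives $|q_a|\le3(126+2)<400$ on $J$.

The function $q_a''$ is a multiple of $\phi_o''$, so its modulus varies by a factor of at most 4. The second difference of $q_a$ at the ends and midpoint of $J$ has modulus at most 1600, and equals $\ell^2q_a''/4$ at some point of $J$. Therefore, on $J$,
$$|q_a''|\le25600/\ell^2,\qquad |q_a'|\le800/\ell+\ell\max_J|q_a''|\le26400/\ell.$$

For flat $a$, (4) gives $\psi_a=-\delta_aq_a/H$, where $H=(\phi_o+\phi_a-2c_{a,2})/r_a$. By (3) and Lemma 3.1, $|H|\ge1$, $|H'|\le4$ and $|H''|\le8$. Thus $1/H$ and its first two derivatives are bounded by 1, 4 and 40. The product rule and $\ell\le1/200$ give (i).

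For steep $a$, (3) holds with the coordinates exchanged, so
$$\delta_a|q_a'|=\frac2{r_a}\,\big|(u-c_{a,1})+(\phi_o-c_{a,2})\phi_o'\big|\ge1.$$
With the bound on $q_a'$, this gives (ii). ■

For functions of equal weight, one bounds a sweep by charging each step either to length or to a drop in slope. This argument is classical in convex approximation [8], [15]. Applying it separately to $m$ scales of weight would cost a factor $m$. The next lemma shows that a single sweep costs only $\sqrt m$.

*Lemma 3.3:* Let $m\ge1$ be an integer with $m\eta\le1$. Suppose that $f_a\in C^2[0,1]$, $1\le w_a<2^m$, and $|f_a'|,|f_a''|\le w_a$. Then the sweep stops within $9\sqrt{m/\eta}$ steps. For every $t\in[0,1]$, some selected $a$ satisfies
$$f_a(t)-\eta w_a<f_b(t)+\eta w_b\quad\text{for all }b.\tag{8}$$

*Proof:* Each step except the last advances by at least $\eta$, so the sweep stops. Inequality (8) holds for $a=a_k$, where $k$ is the last step with $t_k\le t$.

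Put $\beta=\sqrt{m\eta}\le1$ and $\Delta=\eta/(4\beta)\le\beta$. Call step $k$ *short* if $t_{k+1}$ exists and $t_{k+1}-t_k\le\Delta$. At most $1+1/\Delta$ steps are not short. Say that step $k$ has *level* $j$ if $2^j\le w_{a_k}<2^{j+1}$, and define
$$\pi_k=2^{-j}f_{a_k}'(t_k)-2t_k\in[-4,2].$$

Let $k<k'$ both have level $j$, and put $G=f_{a_k}-f_{a_{k'}}$. The function $2^{-j}f_a'(t)-2t$ is nonincreasing for $a=a_k$ and for $a=a_{k'}$. Hence $\pi_k-\pi_{k'}\ge2^{-j}G'(t)$ on $[t_k,t_{k'}]$. Since $G(t_k)\le0\le G(t_{k'})$, averaging over this interval gives
$$\pi_k-\pi_{k'}\ge\frac{2^{-j}G(t_{k'})}{t_{k'}-t_k}\ge0.\tag{9}$$

Suppose in addition that $k$ is short and $t_{k'}\le t_k+\beta$. Let $b$ be an index that determines $t_{k+1}$, and put $F=f_{a_k}-f_b$ and $w=w_{a_k}+w_b$. Then $F(t_k)\le0$ and $F(t_{k+1})\ge\eta w=4\beta\Delta w$. So $F'\ge4\beta w$ somewhere in $[t_k,t_{k+1}]$. As $|F''|\le w$, we have $F'\ge3\beta w$ throughout $[t_k,t_{k'}]$. Since $a_{k'}$ is a minimizer at $t_{k'}$,
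$$G(t_{k'})\ge F(t_{k'})\ge4\beta\Delta w+3\beta w(t_{k'}-t_{k+1})\ge3\beta\,2^j(t_{k'}-t_k).$$
By (9), $\pi_k-\pi_{k'}\ge3\beta$.

Now fix a level, and for each of its short steps $k$ let $k'$ be the next step of that level. Along the level, $\pi_k$ is nonincreasing and falls by at most 6. Thus at most $2/\beta$ short steps have $t_{k'}\le t_k+\beta$. At most $1/\beta$ have $t_{k'}>t_k+\beta$, and at most one has no successor. Summing over the $m$ levels, the number of steps is at most
$$1+4\beta/\eta+4m/\beta\le9\sqrt{m/\eta}.\qquad■$$

*Lemma 3.4:* Fix $J$ and put $\mu=\varepsilon_0\ell/K$. The sweeps (5) have $O(\varepsilon^{-1/2})$ steps. If $x\in B$ and $e_b(x)\ge\mu$ for some steep $b$, then a circle selected by these sweeps rejects $x$. The inequality $e_b(x)\ge\mu$ holds whenever the steep circle $b$ strongly rejects $x\in B$.

*Proof:* By Lemma 3.1 and the bounds on $\ell'$, Lemma 3.3 applies with $m=1$. Inequality (8) gives a selected $a$ with $e_a(x)>e_b(x)-36\ell\eta=e_b(x)-\mu$. The last claim follows from Lemmas 3.1 and 3.2(ii). ■

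## IV. Ring Selection for Localization

We begin with the inconsistent case.

*Theorem 4.1:* Let $0<\varepsilon\le1/2$.

(a) Under Assumption 2, if $R_{\mathcal V}(1+\varepsilon)=\emptyset$, then there is a certificate with $O(\varepsilon^{-1/2})$ sensors.

(b) There is a network of congruent rings that satisfies Assumption 2 and $R_{\mathcal V}(1+\varepsilon)=\emptyset$, and in which every certificate has at least $\pi/(4\sqrt\varepsilon)$ sensors.

*Proof:* See Appendix A for (a) and Section V-A for (b). ■

*Remark 4.2:* Part (a) is a Helly theorem for rings. There is an absolute constant $C$ such that the following holds under Assumption 2 whenever $k^2\ge2C$. If any $k$ or fewer rings have a common point, then all rings have one after the trust parameters are multiplied by $1+C/k^2$. By (b), the order $k^{-2}$ cannot be improved.

In the consistent case, the answer also depends on how unequal the widths are.

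*Theorem 4.3:* Let $0<\varepsilon\le1/2$, $2\le\Gamma\le\infty$ and $\Lambda=\log_2\min\{\Gamma,1/\varepsilon\}$. Consider networks that satisfy Assumption 2 and $\max_i\omega_i\le\Gamma\min_i\omega_i$.

(a) DRSA selects an $\varepsilon$-representative set of $O(\sqrt{\Lambda/\varepsilon})$ sensors. Under Assumption 1, every sensor learns their rings after $O(\sqrt{\Lambda/\varepsilon})$ elections of $\bar T$ time steps each.

(b) There is a consistent network of this kind with $\Omega(\sqrt{\Lambda/\varepsilon})$ sensors in which no proper subset is $\varepsilon$-representative.

*Proof:* See Appendix B for (a) and Section V-B for (b). ■

*Remark 4.4:* DRSA needs neither $\Gamma$ nor knowledge of which case holds. When it ends, each sensor can examine $R_I$ on its own. If $R_I$ is empty, the network is inconsistent. Otherwise every point of $R_I$ has $|E_i|<1+\varepsilon$ for all $n$ sensors, so the inner disks are respected as well as the outer ones.

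## V. Extremal Networks and Discussion

Any $D_i>0$ and $\theta_i\in(0,1]$ can be realized with $g_i=1$ and $\xi_i=3$ by choosing $y_i$ and $\sigma_i$. We therefore specify a sensor by $(s_i,D_i,\theta_i)$. In both constructions all $\theta_i$ are small, so Assumption 2 holds.

### A. Inconsistent Case

We adapt the regular-polygon examples used for line transversals (see [14]). Let $b=1+2\varepsilon$, and take $n$ even with $b\cos(\pi/n)>1+\varepsilon$. Let $\zeta_1,\dots,\zeta_n$ be equally spaced unit vectors, and set
$$s_i=(\theta b/\nu)\zeta_i,\qquad D_i=1,\qquad\theta_i=\theta.$$
As $\theta\to0$, every point of $R_1(1+\varepsilon)$ has the form $x=(1+\theta y/\nu)\zeta$ with $\|\zeta\|=1$ and $y=O(1)$. Uniformly for unit $\zeta$ and bounded $y$,
$$E_i(x)=b\,\zeta^T\zeta_i-y+O(\theta).$$
Some $\zeta_i$ has $\zeta^T\zeta_i\ge\cos(\pi/n)$, and $-\zeta_i$ is also in the family. One of these two sensors has $|E_i(x)|\ge b\cos(\pi/n)-O(\theta)$. Thus $R_{\mathcal V}(1+\varepsilon)=\emptyset$ for small $\theta$.

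Now let $1\le|I|=k<\pi/(4\sqrt\varepsilon)$. The directions $\pm\zeta_i$, $i\in I$, leave a gap of angle at least $\pi/k$. Its midpoint $\zeta$ satisfies, for all $i\in I$,
$$b|\zeta^T\zeta_i|\le b\cos\frac{\pi}{2k}\le\frac{1+2\varepsilon}{1+\pi^2/(8k^2)}<1.$$
So $\zeta\in R_I$ for small $\theta$. There are finitely many sets $I$, so one $\theta$ works for all of them. This proves Theorem 4.1(b).

### B. Consistent Case

For $\varepsilon>1/400$, a single ring proves Theorem 4.3(b). Otherwise put
$$m=\Big\lfloor\log_2\min\Big\{\Gamma,\frac1{200\varepsilon}\Big\}\Big\rfloor,\qquad L=\big\lfloor(50m\varepsilon)^{-1/2}\big\rfloor,\qquad W=6mL^2.$$
Then $m\ge1$, $m=\Omega(\Lambda)$ and $(50m\varepsilon)^{-1/2}\ge2$. Consequently,
$$2^m\le\frac1{200\varepsilon}\le mL^2\le\frac1{50\varepsilon}.\tag{10}$$
We build $mL\ge\sqrt{m/(200\varepsilon)}$ rings, arranged in $L$ groups, with widths that double within each group.

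For $0\le p<L$ and $1\le j\le m$, let
$$u_{pj}=2mp+j,\qquad G(k)=\frac{2k^2}m-\frac{3k}4-\frac18,\qquad \Psi_{pj}(u)=2^j\big(G(u-u_{pj})-1-W\big).$$
Write the parabola $\Psi_{pj}$ as $(u-\alpha)^2/(2D)+\alpha'$, where $D>0$. For small $t>0$, give sensor $(p,j)$ this value of $D$, the position $s=(t\alpha,\,D+t^2\alpha')$, and $\theta=\nu t^22^jW/D$. Its width is $\nu t^22^jW(1+o(1))$ as $t\to0$. The largest ratio of widths therefore tends to $2^{m-1}<\Gamma$.

At the point $x=(tu,t^2v)$ we have
$$\|x-s\|^2=D^2+2Dt^2(\Psi_{pj}(u)-v)+O(t^4).$$
It follows that
$$\lim_{t\to0}E_{pj}(x)=1-\frac SW,\qquad\text{where } S=G(u-u_{pj})-1-2^{-j}v.\tag{11}$$

Let $x_{p'j'}$ be the point with $(u,v)=(u_{p'j'},-2^{j'})$. For this point and ring $(p,j)$,
$$S=G(k)-1+2^{j'-j},\qquad k=u_{p'j'}-u_{pj}.$$
There are three cases.

- If $(p',j')=(p,j)$, then $S=-1/8$. The limit in (11) is $1+1/(8W)$, which exceeds $1+\varepsilon$ by (10).
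- If $p'=p$ and $j'\ne j$, then $k=j'-j$ and $S\ge2^k-1-3k/4-1/8$. We have $2^k-1\ge k$ for $k\ge1$, and $2^k-1\ge k/2$ for $k\le-1$. Hence $S\ge1/8$.
- If $p'\ne p$, then $|k|\ge m$, so $G(k)\ge5|k|/4-1/8\ge9/8$. Again $S\ge1/8$.

In all cases $|k|\le2mL$, so (10) gives $S\le10.5\,mL^2<2W-1$. In the last two cases, the limit in (11) therefore lies in $(-1,1)$.

For small $t$, each $x_{pj}$ thus lies in every ring except ring $(p,j)$, and lies outside $R_{pj}(1+\varepsilon)$. A representative set can omit no sensor.

Finally, move $x_{01}$ from $v=-2$ to $v=-5/2$. This raises $S$ by $2^{-j-1}\le1/4$ for ring $(p,j)$, and makes $S=1/8$ for ring $(0,1)$. Now $0<S<2W$ for every ring, so the network is consistent for small $t$. This proves Theorem 4.3(b).

### C. Discussion

The logarithm cannot be avoided by summarizing the network with objects other than its own rings. Let $F\ne F'$ be nonempty subsets of the $n=mL$ sensors in Section V-B, with $i\in F\setminus F'$. Then $x_i\in R_{F'}$ but $x_i\notin R_F(1+\varepsilon)$. Hence no planar set approximates both $R_F$ and $R_{F'}$ in the sense of (2). Any fixed-length encoding of such approximations needs at least $n-1=\Omega(\sqrt{\Lambda/\varepsilon})$ bits.

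Our results concern worst-case orders of growth. The extremal networks have clustered or nearly collinear sensors, and typical networks may need far fewer rings. The constants in the upper bounds are large and have not been optimized.

## VI. Conclusion

Under the detection assumption, the number of sensing rings that matter is bounded in terms of the slack in the trust parameter alone. In the worst case it is of order $\varepsilon^{-1/2}$ for exposing an inconsistency, and of order $\sqrt{\varepsilon^{-1}\log(1/\varepsilon)}$ for describing a nonempty intersection. The gap is caused by rings of very different widths. The sharp constants and the corresponding orders for shells in three dimensions are not determined here.

## Appendix A: Proof of Theorem 4.1(a)

Run DRSA without the sweeps (6). By Lemmas 3.2 and 3.4, this selects $O(\varepsilon^{-1/2})$ sensors. We add $O(\varepsilon^{-1/2})$ more for each interval $J$ treated in Step 4.

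Fix such an interval and its cell. By Lemma 2.2, every point of $Z'$ is strongly rejected by some circle. That circle is active, because the cell is not excluded. Put
$$A=\{x\in B:e_b(x)<\mu\text{ for all steep }b\}.$$
By Lemma 3.4, each point of $B\setminus A$ is rejected by a circle already selected, and each point of $A$ is strongly rejected by a flat circle.

*Covering $A\cap Z$ by blocks.* Let $M=\lceil\sqrt{2K/\varepsilon_0}\,\rceil$. In the coordinates $(u,z)$, divide $J\times[-4\ell,4\ell]$ into closed squares of side $\ell/M$, in $M$ columns. Call a square *relevant* if it meets $Z$. In the plane, a square has diameter at most $2\ell/M\le h/2$, so relevant squares lie in $B$. The part of $Z$ over the $u$-range of a column is connected, so the relevant squares of that column are consecutive.

Call a relevant square *interior* if it lies in $A$, and *mixed* if it meets both $A$ and its complement. By connectedness, a mixed square meets one of the at most two graphs
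$$\tau u=\mu+\min_{b\text{ steep},\ \tau_b=\tau}\tau\chi_b(v),\qquad v\in J',\quad\tau=\pm1.$$
These graphs are 2-Lipschitz. Cut $J'$ into $9M$ equal parts. Over each part, a graph has diameter at most $3\ell/M$. The change of coordinates is 2-Lipschitz on $\{u\in J\}$, so this piece meets $O(1)$ squares. Hence there are $O(M)$ mixed squares.

A maximal vertical run of interior squares either ends at the top relevant square of its column or is followed by a mixed square. So there are $O(M)$ such runs. We call the runs and the mixed squares *blocks*. Each block is a rectangle of width $\ell/M$ in the coordinates $(u,z)$, and together the blocks cover $A\cap Z$.

*Three circles per block.* Assign all flat circles to each run, and all active circles to each mixed square. Every point of a block $\Pi$ is then strongly rejected by an assigned circle $a$, and so has $e_a/\delta_a\ge\varepsilon_0$.

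For each assigned circle, $e_a/\delta_a$ is within $K/M^2\le\varepsilon_0/2$ of an affine function $\hat e_a(u,z)$ on $\Pi$:

- For flat $a$, we have $e_a=\tau_a(z-\psi_a(u))$. The claim follows from Lemma 3.2(i), whatever the height of $\Pi$.
- For steep $a$, the block is a single square and $e_a=\tau_a\big(u-\chi_a(z+\phi_o(u))\big)$. By Lemma 3.1, its second partial derivatives have modulus at most 9. Taylor expansion at the center approximates $e_a/\delta_a$ with error at most $5\ell^2/(M^2\delta_a)$. By Lemma 3.2(ii), this is at most $K/M^2$.

The finitely many sets $\Pi\cap\{\hat e_a<\varepsilon_0/2\}$ are convex in the coordinates $(u,z)$ and have no common point. By Helly's theorem, some three or fewer have no common point. Select the corresponding circles. At every point of $\Pi$, one of them has $\hat e_a\ge\varepsilon_0/2$, hence $e_a\ge0$, and so rejects that point.

*Conclusion.* The resulting set $I$ has $O(\varepsilon^{-1/2})$ sensors. Suppose that $x\in R_I$. Then $x\in R_1$, so $x$ lies in a cell $Z$, which cannot be excluded. Some circle strongly rejects $x$, and it must be active, so Step 3 was run for $Z$. By Lemma 3.2, $x\in B$ for some $J$. No selected circle rejects $x$, so $x\in A\cap Z$. Then $x$ lies in a block and is rejected by a circle selected for that block, a contradiction. ■

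## Appendix B: Proof of Theorem 4.3(a)

*Size and number of elections.* There are $O(1)$ cells and $O(1)$ sweeps. Each sweep (5) has $O(\varepsilon^{-1/2})$ steps by Lemma 3.4.

For a sweep (6), Lemma 3.2(i) gives $|f_a'|,|f_a''|\le w_a$, and
$$1\le w_a\le\min\{\Gamma,16/\varepsilon_0\}.$$
Take $m=1+\lfloor\log_2\max_aw_a\rfloor$. Then $m=O(\Lambda)$. Also $m\le\max_aw_a\le16/\varepsilon_0$, so $m\eta\le4/K<1$. By Lemma 3.3, the sweep has $O(\sqrt{\Lambda/\varepsilon})$ steps. This bounds both $|I|$ and the number of elections.

*Correctness.* Suppose that $x\in R_I$ but $x\notin R_{\mathcal V}(1+\varepsilon)$. Since $x\in R_1$, it lies in a cell $Z$, which cannot be excluded. By Lemma 2.2, some circle $b$ strongly rejects $x$, and $b$ must be active. By Lemma 3.2, $x\in B$ for some $J$, and $|z|\le4\delta_o$. If $b$ is steep, Lemma 3.4 contradicts $x\in R_I$.

So let $b$ be flat. Put $\tau=\tau_b$, $u=u_0+\ell t$ and $y=\tau z/(K\delta_o)$. For every flat $a$ with $\tau_a=\tau$, (6) gives
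$$\left|\frac{e_a(x)}{\delta_a}-\frac{\varepsilon_0}2-\frac{K(y-f_a(t))}{w_a}\right|=|z|\left|\frac1{\delta_a}-\frac1{w_a\delta_o}\right|\le\frac{\varepsilon_0}4.\tag{12}$$
Indeed, the middle expression vanishes if $w_a=\delta_a/\delta_o$. Otherwise $w_a=16/\varepsilon_0<\delta_a/\delta_o$, and the expression is at most $|z|/(w_a\delta_o)\le\varepsilon_0/4$.

Since $e_b(x)\ge\varepsilon_0\delta_b$, (12) yields $y\ge f_b(t)+\eta w_b$. By (8), some selected $a$ has $y>f_a(t)-\eta w_a$. Applying (12) to this circle gives
$$\frac{e_a(x)}{\delta_a}>\frac{\varepsilon_0}2-K\eta-\frac{\varepsilon_0}4=0.$$
Thus $a$ rejects $x$, which contradicts $x\in R_I$. ■
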